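# A Nested Norm for Optimal Recovery of Tensors with Low Tubal Rank and Low Tucker Rank

Claude

*Autonomous unpublished manuscript*

A tensor can be low-rank in the spectral domain and in the original domain at once. For a $d\times d\times d$ tensor of tubal rank $t$ and Tucker rank $(r,r,r)$, Luo, Wang, Zhou and Zhao proved that a sum of nuclear norms attains squared error $O(\sigma^2rd^2/N)$ from $N\gtrsim rd^2$ noisy Gaussian measurements. However, the tubal structure alone already does as well. We show that the two structures together can be worth polynomially more than either one. The tool is a norm that nests one structure inside the other. With it we determine the minimax rate of the joint model, up to universal constants, for all dimensions and ranks. In the cubical case, $rd^2$ is replaced by $rd+tr^2$. We then give a polynomial-time estimator for which $rd^2$ is replaced by $\min\{td^2,\ rd^{3/2}+tr^2\}$, in both the sample size and the error. It requires no knowledge of the ranks or the noise level, and no assumption on conditioning or signal strength. For a range of ranks, it beats every method that uses only one structure, whatever that method's running time. A reduction and a low-degree bound give evidence that its rate is nearly the best possible in polynomial time.

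**Keywords:** tensor compressive sensing, tubal rank, Tucker rank, minimax rate, simultaneously structured models

## 1 INTRODUCTION

Recovering a tensor from few linear observations requires a structural model. Two common models are low Tucker rank [2], which constrains the unfoldings, and low tubal rank [3], which constrains the frontal slices after a Fourier transform. They can hold together. For instance, a sum of $r$ separable sources, of which at most $t$ are active at any frequency, has Tucker rank at most $(r,r,r)$ and tubal rank at most $t$.

Luo, Wang, Zhou and Zhao [1] treated such tensors by least squares penalized with T2NN, a weighted sum of the tubal nuclear norm and the nuclear norms of the unfoldings. Their main result [1, Theorem 2] gives, in the cubical case, squared error $O(\sigma^2rd^2/N)$ once $N\gtrsim rd^2$. Lower bounds for sums of norms [4, 5] indicate that such a penalty cannot substantially outperform its best summand, and [1, Section 7.2] leaves this inefficiency to future work.

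The other guarantees we know of use a single structure. Under low tubal rank, order $td^2$ measurements suffice [6], and the error cannot be below order $\sigma^2td^2/N$ [7]. Under low Tucker rank, an intractable program needs order $rd+r^3$ measurements [4]. For small $r$, efficient nonconvex methods need about $\kappa^4rd^{3/2}$ measurements [8] or $\kappa^2r^{3/2}d^{3/2}$ measurements [9], where $\kappa$ is a condition number, and they require a strong signal in the presence of noise; see also [10]. Sum-of-squares gives the rate $\tilde O(r^2d^{3/2}/N)$ for orthogonally decomposable tensors [11]. No guarantee based on one structure can go below $\min\{td^2,\ rd+r^3\}$.

This paper passes that barrier. It makes four contributions.

- We define a nested norm and bound the Gaussian width of its unit ball without logarithmic factors (Lemma 2).
- Statistically, we find the minimax rate and the sample complexity of the joint model (Theorem 1). In the cubical case they are $\sigma^2(rd+tr^2)/N$ and $rd+tr^2$.
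- Algorithmically, we attain $\min\{td^2,\ rd^{3/2}+tr^2\}$ in place of $rd^2$ in polynomial time, through an oracle inequality valid for every tensor (Theorem 2). The same estimator is minimax optimal if $tr\gtrsim d^{3/2}$, or if the signal is strong.
- We give low-degree evidence that the remaining gap is computational (Theorem 3).

**Section 2** collects preliminaries, and **Section 3** introduces the norm and the model. The minimax theory is in **Section 4** and the algorithm in **Section 5**. **Section 6** compares the bounds and studies the computational limit.

## 2 NOTATIONS AND PRELIMINARIES

**Notations.** Tensors are calligraphic and lie in $\mathbb R^{d_1\times d_2\times d_3}$. Matrices and vectors are bold, and $\|\cdot\|$ is the spectral norm. Put $d_+=d_1+d_2+d_3$, $d_{\setminus k}=d_1d_2d_3/d_k$ and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes universal constants that may change between occurrences.

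### 2.1 Low-Rankness in the Two Domains

The mode-$k$ unfolding of $\mathcal T$ is $\mathbf T_{(k)}\in\mathbb R^{d_k\times d_{\setminus k}}$, and $\mathcal T\times_k\mathbf M$ is the tensor with unfolding $\mathbf M\mathbf T_{(k)}$. The three unfolding ranks form the Tucker rank.

Let $\boldsymbol\Phi$ be the unitary DFT matrix of order $d_3$. The frontal slices $\tilde{\mathbf T}^{(\ell)}$ of $\mathcal T\times_3\boldsymbol\Phi$ are the *Fourier slices*, and $\operatorname{rank}_{\rm tb}\mathcal T=\max_\ell\operatorname{rank}\tilde{\mathbf T}^{(\ell)}$. Truncating their SVDs gives the truncated t-SVD $H_t(\mathcal T)$. It is a real tensor nearest to $\mathcal T$ in Frobenius norm among those of tubal rank at most $t$ [3].

**Definition 1 (rank profile).** A *profile* is a tuple of integers $\mathbf r=(t;r_1,r_2,r_3)$ with $1\le r_k\le d_k$ and $1\le t\le r_1\wedge r_2$. Its model is
$$\Theta(\mathbf r)=\{\mathcal L:\ \operatorname{rank}_{\rm tb}\mathcal L\le t,\ \ \operatorname{rank}\mathbf L_{(k)}\le r_k\ \text{ for }k=1,2,3\}.$$
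The profile is *reduced* if $r_1,r_2\le tr_3$.

Every model has a reduced profile. Indeed, some $r_3$ Fourier slices of $\mathcal L\in\Theta(\mathbf r)$ span all the others, and each has rank at most $t$. So the first two unfoldings have rank at most $tr_3$.

The *active modes* of a profile are $\mathsf I=\{k:r_k<d_k\}$. We set
$$s=t(r_1+r_2),\qquad h=d_++\sum_{k\in\mathsf I}r_kd_k,\qquad B=\sum_{k\in\mathsf I}r_kd_{\setminus k},\qquad w=sr_3+h.$$
Our statistical and algorithmic rates are governed, respectively, by
$$D=r_1d_1+r_2d_2+(r_3\wedge s)(d_3+s),\qquad K=w+\sqrt{hB}.\tag{1}$$

### 2.2 Gaussian Tools

We use three standard facts [12, 13].

**(G1)** If $f$ is 1-Lipschitz and $\mathbf g$ is standard Gaussian, then $\operatorname{Var}f(\mathbf g)\le1$, and each tail of $f(\mathbf g)-\mathbb Ef(\mathbf g)$ beyond $x$ has probability at most $e^{-x^2/2}$. The expected maximum of $M$ such variables exceeds their largest mean by at most $\sqrt{2\log M}$.

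**(G2)** An $m\times n$ standard Gaussian matrix has expected spectral norm at most $\sqrt m+\sqrt n$.

**(G3)** Let $\mathbf X$ be a standard Gaussian matrix with $N$ rows. Let $\mathsf T$ be a subset of the unit ball with $\mathbb E\sup_{\mathbf x\in\mathsf T}|\langle\mathbf g,\mathbf x\rangle|\le\sqrt u$, where $1\le u\le N$. With probability at least $1-2e^{-14u}$,
$$\sup_{\mathbf x,\mathbf x'\in\mathsf T}\big|N^{-1}\langle\mathbf X\mathbf x,\mathbf X\mathbf x'\rangle-\langle\mathbf x,\mathbf x'\rangle\big|\le C\sqrt{u/N}.$$

Fact (G3) comes from the matrix deviation inequality [13, Section 9.1]. It states that, over any bounded set and with probability at least $1-2e^{-v^2}$,
$$\sup\big|\|\mathbf X\mathbf x\|_2-\sqrt N\|\mathbf x\|_2\big|\le C\big(\mathbb E\sup|\langle\mathbf g,\mathbf x\rangle|+v\sup\|\mathbf x\|_2\big).$$
Apply this to the vectors $\mathbf x\pm\mathbf x'$ with $v^2=14u$, and polarize.

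## 3 A NESTED NORM FOR TENSOR RECOVERY

We first construct the norm and bound its dual on Gaussian noise. We then describe the recovery problem.

### 3.1 The Proposed Norm

Fix a profile. An operator $A\mathcal T=\mathcal T\times_1\mathbf A_1\times_2\mathbf A_2\times_3\mathbf A_3$ is *admissible* if $\mathbf A_k=\mathbf I$ for $k\notin\mathsf I$, while $\|\mathbf A_k\|\le1$ and $\operatorname{rank}\mathbf A_k\le3r_k$ for $k\in\mathsf I$.

**Definition 2 (nested norm).** Let $\mathsf V$ be a subspace of tensors with $\dim\mathsf V\le h$, and put
$$\mathsf S=\{\mathcal S:\ \|\mathcal S\|_F\le1,\ \text{ and }\operatorname{rank}_{\rm tb}\mathcal S\le2t\ \text{ or }\ \mathcal S\in\mathsf V\}.$$
The *atoms* are the tensors $A\mathcal S$ with $A$ admissible and $\mathcal S\in\mathsf S$. The nested norm $\|\cdot\|_\sharp$ has their convex hull as its unit ball.

The atoms form a compact symmetric set containing every unit rank-one tensor. So this is an atomic norm in the sense of [14], related to the spectral $k$-support norm of [15]. It is used only in the analysis and is never evaluated.

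**Lemma 1.** *The following hold.*

*(I) $\|\mathcal T\|_F\le\|\mathcal T\|_\sharp$.*

*(II) $\|\mathcal T\times_k\mathbf M\|_\sharp\le\|\mathbf M\|\,\|\mathcal T\|_\sharp$ for $k\in\mathsf I$.*

*(III) Suppose $\operatorname{rank}_{\rm tb}\mathcal S\le2t$ or $\mathcal S\in\mathsf V$. Then $\|A\mathcal S\|_\sharp\le\|\mathcal S\|_F$ for every admissible $A$. If also $\operatorname{rank}\mathbf S_{(k)}\le3r_k$ for all $k$, then $\|\mathcal S\|_\sharp=\|\mathcal S\|_F$.*

*Proof of Lemma 1.* Atoms have Frobenius norm at most one, which gives (I). A contraction applied in an active mode maps atoms to atoms, which gives (II). The first claim of (III) is the definition. For the second, let $\mathbf A_k$ project onto the column space of $\mathbf S_{(k)}$ for $k\in\mathsf I$. ∎

The next lemma is where the two structures interact. After a rank reduction in mode 3, the noise variances of the Fourier slices sum to $O(r_3)$ instead of $d_3$.

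**Lemma 2.** *For a standard Gaussian tensor $\mathcal G$, the dual norm satisfies $\mathbb E\|\mathcal G\|_\sharp^*\le C\sqrt w$.*

*Proof of Lemma 2.* Let $f(\mathcal T)=\max_{\mathcal S\in\mathsf S}\langle\mathcal T,\mathcal S\rangle$, which is a 1-Lipschitz norm. Adjoints of admissible operators are admissible, so $\|\mathcal G\|_\sharp^*=\max_Af(A\mathcal G)$. By Parseval and Cauchy–Schwarz,
$$f(\mathcal T)^2\le2t\sum_\ell\|\tilde{\mathbf T}^{(\ell)}\|^2+\|P_{\mathsf V}\mathcal T\|_F^2,$$
where $P_{\mathsf V}$ is the orthogonal projection onto $\mathsf V$.

First fix $A$. Let $p_\ell$ be the squared norm of row $\ell$ of $\boldsymbol\Phi\mathbf A_3$, so that $\sum_\ell p_\ell=\|\mathbf A_3\|_F^2\le3r_3$. The $\ell$th Fourier slice of $A\mathcal G$ is
$$\mathbf A_1\Big(\sum_j(\boldsymbol\Phi\mathbf A_3)_{\ell j}\,\mathcal G(:,:,j)\Big)\mathbf A_2^\top .$$
The real and imaginary parts of the bracket each have i.i.d. centered Gaussian entries, and their two variances sum to $p_\ell$. For a standard Gaussian matrix $\mathbf G$, rotation invariance, (G1) and (G2) give
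$$\mathbb E\|\mathbf A_1\mathbf G\mathbf A_2^\top\|^2\le(\sqrt{3r_1}+\sqrt{3r_2})^2+1\le7(r_1+r_2).$$
Hence the slice has expected squared spectral norm at most $14p_\ell(r_1+r_2)$. It follows that
$$\mathbb Ef(A\mathcal G)^2\le84sr_3+\dim\mathsf V\le84w.$$

Now let $A$ vary. For $k\in\mathsf I$, the allowed matrices $\mathbf A_k$ are exactly the products $\mathbf B_k\mathbf C_k^\top$ of two elements of the spectral unit ball of $\mathbb R^{d_k\times3r_k}$. This ball has a $1/12$-net of size at most $25^{3r_kd_k}$. The nets yield a family $\mathsf N$ of at most $25^{6h}$ admissible operators.

Replace the factors of $A$ by net points one at a time. There are at most six replacements, and each changes the operator by $1/12$ times an admissible operator. Thus
$$\|\mathcal G\|_\sharp^*\le\max_{A\in\mathsf N}f(A\mathcal G)+\tfrac12\|\mathcal G\|_\sharp^*.$$
By (G1), $\mathbb E\|\mathcal G\|_\sharp^*\le2\sqrt{84w}+2\sqrt{12h\log25}$. ∎

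### 3.2 Tensor Recovery

#### 3.2.1 The Observation Model

As in [1, Theorem 2], we observe
$$y_i=\langle\mathcal L^*,\mathcal X_i\rangle+\sigma\xi_i,\qquad i=1,\dots,N,\tag{2}$$
where the $\xi_i$ and the entries of the $\mathcal X_i$ are independent standard Gaussians. We write this as $\mathbf y=\mathfrak X\mathcal L^*+\sigma\boldsymbol\xi$, and $\mathfrak X^*$ denotes the adjoint of $\mathfrak X$.

The truth $\mathcal L^*$ may be arbitrary. We compare it with a fixed tensor $\mathcal L^\circ\in\Theta(\mathbf r)$, and put
$$b=\|\mathcal L^*-\mathcal L^\circ\|_F,\qquad\mathbf n=\mathbf y-\mathfrak X\mathcal L^\circ .$$
From now on the nested norm is built from
$$\mathsf V=\sum_{k\in\mathsf I}\{\mathcal L^\circ\times_k\mathbf M:\ \mathbf M\in\mathbb R^{d_k\times d_k}\}.$$
The $k$th summand has dimension at most $r_kd_k$, so $\dim\mathsf V\le h$.

#### 3.2.2 The Proposed Estimators

Our statistical benchmark is
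$$\hat{\mathcal L}_{\rm LS}\in\operatorname*{argmin}_{\mathcal L\in\Theta(\mathbf r)}\|\mathbf y-\mathfrak X\mathcal L\|_2.\tag{3}$$

Our efficient estimator is built on the following routine. An *admissible projection* $\Pi$ is an admissible operator whose factors $\mathbf P_1,\mathbf P_2,\mathbf P_3$ are orthogonal projectors. Given $\Pi$ and an integer $J\ge1$, set $\mathcal T_0=0$ and
$$\mathcal T_{i+1}=H_t\Big(\Pi\big[\mathcal T_i+N^{-1}\mathfrak X^*(\mathbf y-\mathfrak X\Pi\mathcal T_i)\big]\Big),\qquad\operatorname{Fit}(\Pi)=\Pi\mathcal T_J.\tag{4}$$
This is iterative hard thresholding [16, 17] with the two structures imposed one after the other. Since $\mathbf P_3$ mixes the Fourier slices, $\Pi\mathcal T_i$ need not have low tubal rank. The nested norm is designed to control such tensors.

## 4 STATISTICAL GUARANTEE

We derive error bounds from a deterministic condition, and then verify that condition for Gaussian designs.

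### 4.1 Deterministic Bounds on the Estimation Error

**Assumption 1 (restricted isometry).** *For some $\delta\le1/4$, with $\eta=b+\delta(b+\sigma)$, all tensors $\mathcal S,\mathcal T$ satisfy*
$$\big|N^{-1}\langle\mathfrak X\mathcal S,\mathfrak X\mathcal T+\mathbf n\rangle-\langle\mathcal S,\mathcal T\rangle\big|\le\|\mathcal S\|_\sharp\big(\delta\|\mathcal T\|_\sharp+\eta\big).\tag{5}$$

**Proposition 1.** *Under Assumption 1, every $\mathcal L\in\Theta(\mathbf r)$ with $\|\mathbf y-\mathfrak X\mathcal L\|_2\le\|\mathbf n\|_2$ satisfies $\|\mathcal L-\mathcal L^\circ\|_F\le3\eta$.*

*Proof of Proposition 1.* Put $\Delta=\mathcal L-\mathcal L^\circ$. Lemma 1(III) gives $\|\Delta\|_\sharp=\|\Delta\|_F$. The hypothesis says that $\langle\mathfrak X\Delta,-\mathfrak X\Delta/2+\mathbf n\rangle\ge0$. Applying (5) with $\mathcal S=\Delta$ and $\mathcal T=-\Delta/2$ yields $(1-\delta)\|\Delta\|_F\le2\eta$. ∎

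For an admissible projection, let $\rho(\Pi)=\|\mathcal L^\circ-\Pi\mathcal L^\circ\|_F$. The tensor $\mathcal L^\circ-\Pi\mathcal L^\circ$ is the orthogonal sum
$$\mathcal L^\circ\times_1(\mathbf I-\mathbf P_1)+\mathcal L^\circ\times_2(\mathbf I-\mathbf P_2)\times_1\mathbf P_1+\mathcal L^\circ\times_3(\mathbf I-\mathbf P_3)\times_1\mathbf P_1\times_2\mathbf P_2 .$$
Therefore
$$\rho(\Pi)^2\le\sum_{k\in\mathsf I}\|(\mathbf I-\mathbf P_k)\mathbf L^\circ_{(k)}\|_F^2.\tag{6}$$
Each $\mathcal L^\circ\times_k(\mathbf I-\mathbf P_k)$ lies in $\mathsf V$, has Tucker rank at most $(r_1,r_2,r_3)$, and has Frobenius norm at most $\rho(\Pi)$. So Lemma 1 gives
$$\|\mathcal L^\circ-\Pi\mathcal T\|_\sharp\le3\rho(\Pi)+\|\mathcal L^\circ-\mathcal T\|_F\qquad\text{whenever }\operatorname{rank}_{\rm tb}\mathcal T\le t.\tag{7}$$

**Proposition 2.** *Under Assumption 1, every admissible projection satisfies*
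$$\|\mathcal L^\circ-\operatorname{Fit}(\Pi)\|_\sharp\le10\rho(\Pi)+4\eta+2^{-J}\|\mathcal L^\circ\|_F .$$

*Proof of Proposition 2.* Write $\rho=\rho(\Pi)$, $x_i=\|\mathcal T_i-\mathcal L^\circ\|_F$, $\Delta_i=\mathcal L^\circ-\Pi\mathcal T_i$ and $\mathcal S=\mathcal T_{i+1}-\mathcal L^\circ$. Let $\mathcal Y$ be the argument of $H_t$ in (4). Since $\|\mathcal Y-\mathcal T_{i+1}\|_F\le\|\mathcal Y-\mathcal L^\circ\|_F$,
$$\tfrac12x_{i+1}^2\le\langle\mathcal Y-\mathcal L^\circ,\mathcal S\rangle=\langle\Pi\mathcal L^\circ-\mathcal L^\circ,\mathcal S\rangle+N^{-1}\langle\mathfrak X\Pi\mathcal S,\mathfrak X\Delta_i+\mathbf n\rangle-\langle\Pi\mathcal S,\Delta_i\rangle .$$
We have $\|\Pi\mathcal S\|_\sharp\le x_{i+1}$ by Lemma 1(III), and $\|\Delta_i\|_\sharp\le3\rho+x_i$ by (7). Hence (5) gives
$$x_{i+1}\le2\big[\rho+\delta(3\rho+x_i)+\eta\big]\le\tfrac12x_i+\tfrac72\rho+2\eta.$$
Thus $x_J\le7\rho+4\eta+2^{-J}\|\mathcal L^\circ\|_F$, and one more use of (7) finishes the proof. ∎

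### 4.2 Tensor Compressive Sensing

**Lemma 3.** *There is a universal $C_0$ with the following property. Suppose $\delta:=C_0\sqrt{w/N}\le1/4$, and fix a tensor $\mathcal U$ with $\|\mathcal U\|_F=1$. With probability at least $1-2e^{-14h}$, Assumption 1 holds and, for all $\mathcal T$,*
$$\big|N^{-1}\langle\mathfrak X\mathcal U,\mathfrak X\mathcal T+\mathbf n\rangle-\langle\mathcal U,\mathcal T\rangle\big|\le\delta\|\mathcal T\|_\sharp+\eta,\qquad\|\mathfrak X\mathcal T+\mathbf n\|_2\le2\sqrt N\big(\|\mathcal T\|_\sharp+b+\sigma\big).$$

*Proof of Lemma 3.* Append $\boldsymbol\xi$ as a column to the matrix of $\mathfrak X$. The resulting standard Gaussian matrix maps $(\mathcal T,0)$ to $\mathfrak X\mathcal T$, and it maps $\mathbf z=(\mathcal L^*-\mathcal L^\circ,\sigma)$ to $\mathbf n$.

Let $\mathsf T$ consist of the atoms and $\mathcal U$, each padded with a zero, together with $\mathbf z/\|\mathbf z\|_2$ if $\mathbf z\ne0$. By Lemma 2, (G3) applies with $u=Cw\ge h$. The claims follow by bilinearity and convexity, because $\|\mathbf z\|_2\le b+\sigma$ and $|\langle(\mathcal S,0),\mathbf z\rangle|\le b\|\mathcal S\|_F$. ∎

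We keep this value of $\delta$ for the rest of the paper.

**Theorem 1 (minimax rate).** *Let $\mathbf r$ be a reduced profile, and let $D$ be as in (1).*

*(I) If $\mathcal L^*\in\Theta(\mathbf r)$ and $N\ge CD$, then with probability at least $1-2e^{-d_+}$ the minimum in (3) is attained, and every minimizer satisfies*
$$\|\hat{\mathcal L}_{\rm LS}-\mathcal L^*\|_F^2\le C\sigma^2D/N.$$

*(II) For every $N$, every $\sigma>0$ and every estimator $\hat{\mathcal L}$,*
$$\sup_{\mathcal L^*\in\Theta(\mathbf r)}\mathbb P\Big(\|\hat{\mathcal L}-\mathcal L^*\|_F^2\ge\frac{\sigma^2D}{36N}\Big)\ge\frac1{24}.$$

*(III) If $N<D/6$, no linear map into $\mathbb R^N$ is injective on $\Theta(\mathbf r)$.*

*Proof of Theorem 1.* *Part (I).* Take $\mathcal L^\circ=\mathcal L^*$, so that $\eta=\delta\sigma$. If $r_3\le s$, then $w\le2D$, and we apply Lemma 3 and Proposition 1. If $r_3>s$, we apply them to the profile $(t;r_1,r_2,d_3)$. Its model contains $\Theta(\mathbf r)$, and its $w$ is again at most $2D$. The minimum is attained because $\Theta(\mathbf r)$ is closed and Proposition 1 bounds a nonempty sublevel set.

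*Parts (II) and (III).* By symmetry assume $r_1\ge r_2$. Regard $\mathbb R^t$ and $\mathbb R^{r_k}$ as coordinate subspaces, and consider four linear spaces of tensors:

- $\mathbb R^{d_1}\otimes\mathsf Z$, where $\mathsf Z\subseteq\mathbb R^t\otimes\mathbb R^{r_3}$ has dimension $r_1$;
- the analogous space with modes 1 and 2 exchanged;
- $\mathsf Z'\otimes\mathbb R^{d_3}$, where $\mathsf Z'\subseteq\mathbb R^{r_1}\otimes\mathbb R^t$ has dimension $r_3\wedge tr_1$;
- $\mathbb R^{r_1}\otimes\mathbb R^t\otimes\mathbb R^{r_3}$.

Their elements satisfy the Tucker constraints, and their Fourier slices have at most $t$ nonzero columns or at most $t$ nonzero rows. So all four spaces lie in $\Theta(\mathbf r)$. Their dimensions are at least $r_1d_1$, $r_2d_2$, $(r_3\wedge s)d_3/2$ and $sr_3/2$. One of them therefore has dimension $m\ge D/6$, which proves (III).

Put the prior $\mathcal N(0,\sigma^2N^{-1}\mathbf I_m)$ on this space, and let $\mathbf X$ be the design restricted to it. The posterior is Gaussian with covariance $\boldsymbol\Sigma=\sigma^2(\mathbf X^\top\mathbf X+N\mathbf I)^{-1}$. With probability at least $1/2$ we have $\|\mathbf X\|_F^2\le2Nm$, and then
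$$\operatorname{tr}\boldsymbol\Sigma\ge m^2/\operatorname{tr}\boldsymbol\Sigma^{-1}\ge\sigma^2m/(3N).$$
Condition on the data and on any randomness of the estimator. The squared error $Z$ is then the squared norm of a Gaussian vector, so $\mathbb EZ\ge\operatorname{tr}\boldsymbol\Sigma$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/12$, and (II) follows. ∎

For cubical tensors and $\mathbf r=(t;r,r,r)$, we have $D=3rd+2tr^2$. The tubal constraint thus lowers the cost of the Tucker core from $r^3$ to order $tr^2$.

## 5 OPTIMIZATION ALGORITHM

By Proposition 2, it remains to find a projection with small $\rho(\Pi)$. We alternately enlarge the subspaces, fit and prune, as in CoSaMP and ADMiRA [18, 19].

The difficulty is that the iterates depend on the data that must improve them. We handle this by perturbing the pruned subspaces. A change of measure then costs only $e^{O(h)}$, however large the core is, and this cost does not accumulate over rounds. Adding noise in order to reuse data is an idea from adaptive data analysis [20].

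In the three updates below, $k$ ranges over $\mathsf I$, and inactive modes keep the identity. All random draws are fresh, and ties are broken by a fixed measurable rule.

*Dither$(\mathcal L,\varepsilon)$.* Let $\mathbf U_k\boldsymbol\Sigma_k\mathbf W_k^\top$ be the $r_k$-term truncated SVD of $\mathbf L_{(k)}$. Put $\mathbf F_k=\mathbf U_k\boldsymbol\Sigma_k$, padded with zero columns to size $d_k\times r_k$ if necessary. Draw a standard Gaussian matrix $\boldsymbol\Gamma_k$ of this size. Return the projection $\Pi$ whose factor $\mathbf P_k$ projects onto the range of $\mathbf F_k+\varepsilon\boldsymbol\Gamma_k/\sqrt h$.

*Expand$(\Pi)$.* Compute $\mathbf e=\mathbf y-\mathfrak X\operatorname{Fit}(\Pi)$, draw a standard Gaussian tensor $\mathcal G'$, and form
$$\mathcal Z=N^{-1}\big[(I-\Pi)\mathfrak X^*\mathbf e+\|\mathbf e\|_2\,\Pi\mathcal G'\big].$$
Let $\mathbf Q_k$ project onto the leading $(2r_k)\wedge d_k$ eigenvectors of $\mathbf Z_{(k)}\mathbf Z_{(k)}^\top$. Return the projection whose factor $\mathbf P_k'$ projects onto $\operatorname{range}\mathbf P_k+\operatorname{range}\mathbf Q_k$.

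*Refine$(\mathcal L)$.* Form $\mathcal Y=\mathcal L+N^{-1}\mathfrak X^*(\mathbf y-\mathfrak X\mathcal L)$. With $\mathbf W_k$ as in Dither, let $\mathbf P_k$ project onto the range of $\mathbf Y_{(k)}\mathbf W_k$. Return $\operatorname{Fit}(\Pi)$. This is a subspace iteration step, close in spirit to the sketching step of [21].

The algorithm uses $2N$ observations. All updates use the first $N$, and the other $N$ serve only for hold-out selection.

**Algorithm 1.** Dithered subspace pursuit

**Require:** the observations and an integer $J\ge1$.

1. If $\mathbf y=0$, return $0$. Otherwise let $\varepsilon_0$ be the least integer power of $2$ that is at least $4\|\mathbf y\|_2/\sqrt N$, and put $\varepsilon_j=2^{-j}\varepsilon_0$.
2. For every profile, set $\mathcal L^0=0$ and compute
$$\mathcal L^{j+1}=\operatorname{Fit}\big(\operatorname{Expand}(\operatorname{Dither}(\mathcal L^j,\varepsilon_j))\big),\qquad j=0,\dots,J-1.$$
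3. Keep as candidates each $\mathcal L^j$ and the result of applying Refine to it $J$ times.
4. Return the candidate $\hat{\mathcal L}$ with the smallest residual on the held-out observations.

*Computational complexity analysis.* There are at most $d_+^4$ profiles. So the algorithm makes $O(d_+^4J^3)$ calls to $\mathfrak X$, $\mathfrak X^*$, mode products, SVD and t-SVD. This is polynomial time in the usual real-arithmetic model with exact SVD.

*Convergence analysis.* Fix a profile and $\mathcal L^\circ\in\Theta(\mathbf r)$, and write
$$\theta=\sqrt{K/N},\qquad\omega=2^{-J}(\|\mathcal L^*\|_F+\sigma),\qquad\varphi=b+\theta\sigma+\omega .$$
In Lemmas 4–6 we assume that $b\le\|\mathcal L^*\|_F$, and that $N/K$ is large enough to make $\theta\le1$ and $\delta\le1/140$. Then
$$\delta\le C\theta,\qquad\eta\le C\varphi,\qquad2^{-J}\|\mathcal L^\circ\|_F\le2\omega.$$

The first lemma treats a fixed projection. Its spectral part needs no singular value gap. Gap-free bounds of this kind are known in tensor denoising [22].

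**Lemma 4.** *Let $\Pi$ be a nonrandom admissible projection with $\operatorname{rank}\mathbf P_k\le r_k$ for all $k$. With probability at least $1-Ce^{-14h}$ over the data and $\mathcal G'$,*
$$\rho(\operatorname{Expand}(\Pi))\le C\big(\theta\rho(\Pi)+\varphi\big).\tag{8}$$

*Proof of Lemma 4.* Let $\mathcal R=(I-\Pi)\mathcal L^\circ$. If $(I-\Pi)\mathcal L^*=0$, then $\rho(\operatorname{Expand}(\Pi))\le\rho(\Pi)\le b$, and we are done. Otherwise let $\mathcal U$ be $(I-\Pi)\mathcal L^*$ scaled to unit Frobenius norm, and let $P_{\mathcal U}$ project onto its span. Then $\|\mathcal R-P_{\mathcal U}\mathcal R\|_F\le b$.

*Step 1: a Gaussian representation.* Put $\Pi^\perp=I-\Pi-P_{\mathcal U}$. By (4), $\mathbf e$ is a function of $\boldsymbol\xi$, $\mathfrak X\Pi$ and $\mathfrak X\mathcal U$, and these are independent of $\mathfrak X\Pi^\perp$. Hence
$$\mathcal G=\Pi^\perp\mathfrak X^*(\mathbf e/\|\mathbf e\|_2)+(\Pi+P_{\mathcal U})\mathcal G'$$
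is a standard Gaussian tensor. If $\mathbf e=0$, a fixed unit vector replaces $\mathbf e/\|\mathbf e\|_2$. With $\tau=\|\mathbf e\|_2/N$, we have
$$\mathcal Z=a\,\mathcal U+\tau\mathcal G,\qquad a=N^{-1}\langle\mathfrak X\mathcal U,\mathbf e\rangle-\tau\langle\mathcal U,\mathcal G'\rangle .$$

Let $\Delta=\mathcal L^\circ-\operatorname{Fit}(\Pi)$. Then $\mathbf e=\mathfrak X\Delta+\mathbf n$ and $\langle\mathcal U,\Delta\rangle=\langle\mathcal U,\mathcal R\rangle$. Outside an event of probability $Ce^{-14h}$, Lemma 3 applies and $|\langle\mathcal U,\mathcal G'\rangle|\le6\sqrt h$. In that case
$$\tau\le\frac{2(\|\Delta\|_\sharp+b+\sigma)}{\sqrt N},\qquad\zeta:=\|a\,\mathcal U-\mathcal R\|_F\le b+\delta\|\Delta\|_\sharp+\eta+6\tau\sqrt h .$$
Proposition 2 gives $\|\Delta\|_\sharp\le10\rho(\Pi)+C\varphi$. Therefore
$$\zeta+\tau\sqrt K\le C\big(\theta\rho(\Pi)+\varphi\big).\tag{9}$$

*Step 2: the leading subspaces.* Fix $k\in\mathsf I$. Abbreviate $q=(2r_k)\wedge d_k$, $\mathbf S=a\mathbf U_{(k)}$, $\mathbf G=\mathbf G_{(k)}$ and $\mathbf Q=\mathbf Q_k$. Since $\operatorname{rank}\mathbf R_{(k)}\le q$, there is a nonrandom rank-$q$ projector $\mathbf Q^\circ$ with $\mathbf Q^\circ\mathbf R_{(k)}=\mathbf R_{(k)}$.

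By (G1) and (G2), the following three bounds hold with probability at least $1-Ce^{-14h}$:
$$\sup_{\mathbf Q'}\|\mathbf Q'\mathbf G\|_F\le\sqrt{qd_{\setminus k}}+C\sqrt h,\qquad\|\mathbf Q^\circ\mathbf G\|_F\ge\sqrt{qd_{\setminus k}}-C\sqrt h,\qquad\sup_{\mathbf M}\langle\mathbf M,\mathbf G\rangle\le C\sqrt h.$$
Here $\mathbf Q'$ ranges over rank-$q$ projectors. The matrix $\mathbf M$ ranges over matrices of unit Frobenius norm and rank at most $2q$ whose rows lie in the row space of $\mathbf U_{(k)}$, a fixed space of dimension at most $d_k$. To check the bounds, note that all three quantities are 1-Lipschitz in $\mathbf G$, and that $qd_k\le2h$. The first has mean at most $\sqrt q(\sqrt{d_k}+\sqrt{d_{\setminus k}})$, the second has mean square $qd_{\setminus k}$, and the third has mean at most $2\sqrt{2qd_k}$.

Let $x=\|(\mathbf I-\mathbf Q)\mathbf S\|_F$. We have $\|(\mathbf I-\mathbf Q^\circ)\mathbf S\|_F\le\zeta$, and so $\|(\mathbf Q-\mathbf Q^\circ)\mathbf S\|_F\le x+\zeta$. Expanding the inequality $\|\mathbf Q\mathbf Z_{(k)}\|_F^2\ge\|\mathbf Q^\circ\mathbf Z_{(k)}\|_F^2$ gives
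$$\begin{aligned}x^2&\le\zeta^2+2\tau\langle(\mathbf Q-\mathbf Q^\circ)\mathbf S,\mathbf G\rangle+\tau^2\big(\|\mathbf Q\mathbf G\|_F^2-\|\mathbf Q^\circ\mathbf G\|_F^2\big)\\&\le\zeta^2+C\tau\sqrt h\,(x+\zeta)+C\tau^2\big(\sqrt{hB}+h\big).\end{aligned}$$
Hence $x\le C(\zeta+\tau\sqrt K)$.

The range of $\mathbf P_k'$ contains the ranges of $\mathbf P_k$ and $\mathbf Q$. Therefore
$$\|(\mathbf I-\mathbf P_k')\mathbf L^\circ_{(k)}\|_F=\|(\mathbf I-\mathbf P_k')\mathbf R_{(k)}\|_F\le x+\zeta.$$
Now (6) and (9) give (8). ∎

The second lemma transfers this bound to the projections produced by the algorithm.

**Lemma 5.** *Fix $\varepsilon>0$. Let $\mathcal L$ be any function of the data and of earlier random draws, and let $\Pi'=\operatorname{Expand}(\operatorname{Dither}(\mathcal L,\varepsilon))$. Then*
$$\mathbb P\big(\|\mathcal L-\mathcal L^\circ\|_F\le\varepsilon\ \text{ and }\ \rho(\Pi')>C(\theta\varepsilon+\varphi)\big)\le Ce^{-h}.$$

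*Proof of Lemma 5.* Let $\mathbf F_k^\circ$ be the factor that Dither forms from $\mathcal L^\circ$. For a tuple $\mathbf g=(\mathbf g_k)_{k\in\mathsf I}$ of $d_k\times r_k$ matrices, let $\Pi(\mathbf g)$ be the projection given by the ranges of $\mathbf F_k^\circ+\varepsilon\mathbf g_k/\sqrt h$. By (6),
$$\rho(\Pi(\mathbf g))\le\varepsilon\|\mathbf g\|_F/\sqrt h.\tag{10}$$

Suppose first that $\mathbf g$ is standard Gaussian and independent of everything else. Let $\pi$ be the conditional probability, given the data, that (8) fails for $\Pi(\mathbf g)$. Lemma 4 and Fubini's theorem give $\mathbb E\pi\le Ce^{-14h}$.

Now condition on the data and the earlier draws, and assume $\|\mathcal L-\mathcal L^\circ\|_F\le\varepsilon$. The truncated SVD $\mathbf M_k$ of $\mathbf L_{(k)}$ satisfies $\|\mathbf M_k-\mathbf L^\circ_{(k)}\|_F\le2\varepsilon$. We also have $\|\mathbf F_k\|_F=\|\mathbf M_k\|_F$ and $\|\mathbf F_k^\circ\|_F=\|\mathbf L^\circ_{(k)}\|_F$, and
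$$\langle\mathbf M_k,\mathbf L^\circ_{(k)}\rangle\le\|\mathbf F_k^\top\mathbf F_k^\circ\|_*=\max_{\mathbf O\text{ orthogonal}}\langle\mathbf F_k\mathbf O,\mathbf F_k^\circ\rangle,$$
where $\|\cdot\|_*$ is the nuclear norm. So there are orthogonal matrices $\mathbf O_k$ with $\|\mathbf F_k\mathbf O_k-\mathbf F_k^\circ\|_F\le2\varepsilon$.

Right multiplication by $\mathbf O_k$ does not change a range. Hence Dither returns $\Pi(\mathbf g)$ with
$$\mathbf g_k=\boldsymbol\Gamma_k\mathbf O_k+\mathbf m_k,\qquad\mathbf m_k=\frac{\sqrt h}{\varepsilon}(\mathbf F_k\mathbf O_k-\mathbf F_k^\circ),\qquad\|\mathbf m\|_F^2\le12h.$$
The conditional law of this $\mathbf g$ is $\mathcal N(\mathbf m,\mathbf I)$. Its density with respect to $\mathcal N(0,\mathbf I)$ has second moment $e^{\|\mathbf m\|_F^2}\le e^{12h}$.

The output of Expand depends only on the data, its input projection and $\mathcal G'$. By Cauchy–Schwarz, the conditional probability that (8) fails is therefore at most $e^{6h}\sqrt\pi$. This has expectation at most $Ce^{-h}$.

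Finally, $\mathbf g$ has at most $h$ entries. So $\|\mathbf g\|_F\le(3+\sqrt{12})\sqrt h\le7\sqrt h$, except with probability $e^{-2h}$. Combining (8) and (10) proves the lemma. ∎

For the third lemma, let $\lambda$ be the minimum over $k\in\mathsf I$ of the $r_k$th singular value of $\mathbf L^\circ_{(k)}$. If $\mathsf I$ is empty, put $\lambda=\infty$.

**Lemma 6.** *Suppose Assumption 1 holds, $\lambda>0$ and $\|\mathcal L^\circ-\mathcal L\|_\sharp\le\lambda/4$. Then*
$$\|\mathcal L^\circ-\operatorname{Refine}(\mathcal L)\|_\sharp\le\tfrac12\|\mathcal L^\circ-\mathcal L\|_\sharp+74\eta+2\omega.$$

*Proof of Lemma 6.* Put $\Delta=\mathcal L^\circ-\mathcal L$ and
$$\mathcal E=\mathcal Y-\mathcal L^\circ=N^{-1}\mathfrak X^*(\mathfrak X\Delta+\mathbf n)-\Delta.$$
Fix $k\in\mathsf I$ and drop it from $\mathbf U_k,\boldsymbol\Sigma_k,\mathbf W_k$. We have $\mathbf W^\top=\boldsymbol\Sigma^{-1}\mathbf U^\top\mathbf L_{(k)}$, and Weyl's inequality gives $\|\boldsymbol\Sigma^{-1}\|\le4/(3\lambda)$.

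Take $\mathbf M_0\in\mathbb R^{d_k\times r_k}$ with $\|\mathbf M_0\|_F\le1$, and let $\mathcal S$ have unfolding $\mathbf S_{(k)}=\mathbf M_0\mathbf W^\top$. With $\mathbf M=\mathbf M_0\boldsymbol\Sigma^{-1}\mathbf U^\top$,
$$\mathcal S=\mathcal L^\circ\times_k\mathbf M-\Delta\times_k\mathbf M.$$
By Lemma 1(II), the second term has nested norm at most $1/3$. The first term therefore has Frobenius norm at most $4/3$, and by Lemma 1(III) its nested norm is the same. So $\|\mathcal S\|_\sharp\le2$. Applying (5) and maximizing over $\mathbf M_0$ gives
$$\|\mathbf E_{(k)}\mathbf W\|_F\le2(\delta\|\Delta\|_\sharp+\eta).$$

Let $\mathbf W^\circ$ hold the $r_k$ leading right singular vectors of $\mathbf L^\circ_{(k)}$. Then
$$\|\mathbf W^\top(\mathbf I-\mathbf W^\circ\mathbf W^{\circ\top})\|\le\|\boldsymbol\Sigma^{-1}\|\,\|\Delta\|_F\le1/3,$$
so all singular values of $\mathbf W^{\circ\top}\mathbf W$ exceed $1/2$. Since $(\mathbf I-\mathbf P_k)\mathbf Y_{(k)}\mathbf W=0$,
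$$\|(\mathbf I-\mathbf P_k)\mathbf L^\circ_{(k)}\|_F\le2\|(\mathbf I-\mathbf P_k)\mathbf L^\circ_{(k)}\mathbf W\|_F\le2\|\mathbf E_{(k)}\mathbf W\|_F .$$
By (6), $\rho(\Pi)\le7(\delta\|\Delta\|_\sharp+\eta)$. Proposition 2 and $\delta\le1/140$ finish the proof. ∎

**Theorem 2 (polynomial-time error bound).** *Let $\mathcal L^*$ be any tensor and let $\sigma\ge0$. Fix any profile $\mathbf r$ and any $\mathcal L^\circ\in\Theta(\mathbf r)$, and let $K$ be as in (1). If $N\ge CK$, then with probability at least $1-CJe^{-d_+}$ the output of Algorithm 1 satisfies*
$$\|\hat{\mathcal L}-\mathcal L^*\|_F^2\le C\Big(\|\mathcal L^*-\mathcal L^\circ\|_F^2+\frac{\sigma^2K}{N}+4^{-J}\big(\|\mathcal L^*\|_F^2+\sigma^2\big)\Big).\tag{11}$$
*If, in addition, $\lambda^2$ is at least the right-hand side of (11), then (11) holds with $w$ in place of $K$.*

*Proof of Theorem 2.* We may assume $J\le e^{d_+}$ and $\Lambda:=(\|\mathcal L^*\|_F^2+\sigma^2)^{1/2}>0$, since otherwise the claim is trivial.

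*Step 1: a good candidate exists.* If $b>\|\mathcal L^*\|_F$, the candidate $0$ has error less than $b$, and we go to Step 3. So assume $b\le\|\mathcal L^*\|_F$.

Since $\mathbf y\sim\mathcal N(0,\Lambda^2\mathbf I)$, we have $\Lambda/2\le\|\mathbf y\|_2/\sqrt N\le2\Lambda$, except with probability $Ce^{-d_+}$. Then $\varepsilon_0$ is one of the three powers of $2$ in $[2\Lambda,16\Lambda)$.

Consider the run with profile $\mathbf r$. Apply Lemma 3 once, and apply Lemma 5 for each $j<J$ and each of the three possible values of $\varepsilon_j$. By Proposition 2, with probability at least $1-CJe^{-d_+}$, for all $j<J$,
$$\|\mathcal L^j-\mathcal L^\circ\|_\sharp\le\varepsilon_j\quad\Longrightarrow\quad\|\mathcal L^{j+1}-\mathcal L^\circ\|_\sharp\le C_1(\theta\varepsilon_j+\varphi).$$

Take $N/K$ large enough that $C_1\theta\le1/4$. The premise holds at $j=0$, because $\|\mathcal L^\circ\|_\sharp=\|\mathcal L^\circ\|_F\le2\Lambda$. It passes from $j$ to $j+1$ as long as $\varepsilon_j\ge4C_1\varphi$. Also $\varepsilon_J\le16\omega$. Hence some $j\le J$ satisfies $\|\mathcal L^j-\mathcal L^\circ\|_\sharp\le C\varphi$.

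*Step 2: strong signals.* Suppose $\lambda$ is at least a sufficiently large multiple of $\varphi$. By Lemma 6 and induction, the refinements of this $\mathcal L^j$ stay within $\lambda/4$ of $\mathcal L^\circ$ in nested norm. After $J$ refinements, the distance is at most
$$2^{-J}C\varphi+148\eta+4\omega\le C\big(b+\sigma\sqrt{w/N}+\omega\big).$$

*Step 3: selection.* Condition on the candidates. The logarithm of their number is at most $Cd_+$. Mark the held-out data by primes, and put $x_{\mathcal L}=\|\mathcal L-\mathcal L^*\|_F$.

Apply (G3), as in Lemma 3, to $(0,1)$ and the normalized vectors $(\mathcal L^*-\mathcal L,0)$. With $\delta'=C\sqrt{d_+/N}\le1/4$, and except with probability $2e^{-d_+}$, every candidate satisfies
$$\Big|\frac{\|\mathbf y'-\mathfrak X'\mathcal L\|_2^2-\sigma^2\|\boldsymbol\xi'\|_2^2}{N}-x_{\mathcal L}^2\Big|\le\delta'x_{\mathcal L}^2+2\delta'\sigma x_{\mathcal L}\le\tfrac12x_{\mathcal L}^2+4\delta'^2\sigma^2 .$$
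Thus $x_{\hat{\mathcal L}}^2\le3\min_{\mathcal L}x_{\mathcal L}^2+C\sigma^2d_+/N$. Since $d_+\le w\le K$, both claims follow. ∎

The last term of (11) is an optimization error and decays geometrically. If $\sigma=0$ and $\mathcal L^*\in\Theta(\mathbf r)$, relative accuracy $\epsilon$ needs $J=O(\log(1/\epsilon))$, and the sample size does not depend on $\epsilon$.

## 6 COMPARISON AND COMPUTATIONAL LIMITS

### 6.1 Comparison with Earlier Bounds

Theorem 2 of [1] requires $N\gtrsim M$ and gives squared error $O(\sigma^2M/N)$, where
$$M=\Big(\frac{\sqrt{d_1d_3}+\sqrt{d_2d_3}}{\gamma}+\sum_k\frac{\sqrt{d_k}+\sqrt{d_{\setminus k}}}{\alpha_k(1-\gamma)}\Big)^2\Big(\gamma\sqrt t+(1-\gamma)\sum_k\alpha_k\sqrt{r_k}\Big)^2$$
and $\gamma,\alpha_k$ are the weights of T2NN. Keeping only the diagonal terms of the product shows that
$$M\ge t(d_1+d_2)d_3+\sum_kr_k(d_k+d_{\setminus k}).$$
Hence $K\le sr_3+\frac32h+\frac12B\le3M$, for all dimensions, ranks and weights.

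Now let the tensor be cubical, with $\mathcal L^*\in\Theta(t;r,r,r)$. Algorithm 1 takes no profile as input, so Theorem 2 may be applied with the better of $(t;r,r,r)$ and $(t;d,d,d)$. This gives the last row of Table 1.

**TABLE 1** | Order of the sample size, which is also the order of $N/\sigma^2$ times the squared error.

| Method | General $t\le r$ | $r=d^{7/8},\ t=d^{5/8}$ |
|---|---|---|
| T2NN bound [1] | $rd^2$ | $d^{23/8}$ |
| Best possible from tubal rank alone | $td^2$ | $d^{21/8}$ |
| Best possible from Tucker rank alone | $rd+r^3$ | $d^{21/8}$ |
| Best possible from both (Theorem 1) | $rd+tr^2$ | $d^{19/8}$ |
| Algorithm 1 (Theorem 2) | $\min\{td^2,\ rd^{3/2}+tr^2\}$ | $d^{19/8}$ |

The second and third rows are the cases $(t;d,d,d)$ and $(r;r,r,r)$ of Theorem 1, and they allow unlimited computation. In the example, Algorithm 1 improves on [1] by a factor $d^{1/2}$, improves on both single-structure limits by $d^{1/4}$, and is minimax optimal.

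In general the algorithm attains the minimax error when $tr\gtrsim d^{3/2}$. By the last claim of Theorem 2, it also does so when $N\gtrsim K$ and $\lambda^2\gtrsim\sigma^2K/N$ for the profile $(t;r,r,r)$, provided $J$ is large enough.

### 6.2 A Computational Limit

Put $K_0=\min\{td^2,\ rd^{3/2}\}$. The last row of Table 1 has order $K_0+tr^2$, and the term $tr^2$ is necessary by Theorem 1. We now give evidence that efficient estimators must also pay $K_0$.

The low-degree method [23] was applied to dense tensor regression in [10] and to sparse tensor PCA in [24]. The calculation below combines those two settings. Turning an estimator into a test by cross-validation follows [25].

Let $d\to\infty$, and let the integers $t,r,N,p$ depend on $d$ so that
$$2\log d\le t\le r\le d,\qquad p\to\infty,\qquad p^3r^2\le K_0\le N.$$
Set $d'=\lceil d/2\rceil$, $m=\lfloor td'/(6r)\rfloor$, $\mu^2=K_0/(rNp^2)$ and $\sigma^2=1-\mu^2$. For $0\le\ell<d'$, let $\mathbf c_\ell$ be the unit vector proportional to $(\cos(2\pi\ell j/d))_{0\le j<d}$. These vectors have disjoint Fourier supports.

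A random *spike* is $\mathcal B=\mu\,\mathbf u\otimes\mathbf v\otimes\mathbf w$ with independent factors. The vectors $\mathbf u,\mathbf v$ are uniform in $\{\pm d^{-1/2}\}^d$. The third factor is $\mathbf w=m^{-1/2}\sum_{\ell\in S}\pm\mathbf c_\ell$, for a uniform $m$-subset $S$ and uniform signs. We test, from $2N$ observations, between two hypotheses:

- $H_0$: the $y_i$ are standard Gaussian and independent of the design;
- $H_1$: model (2) holds, with $\mathcal L^*$ a random spike.

**Theorem 3.** *(I) Uniformly over polynomials $f$ of degree at most $p$ in the observations,*
$$|\mathbb E_1f-\mathbb E_0f|\le O(1/p)\sqrt{\operatorname{Var}_0f}.$$

*(II) Suppose an estimator based on $N$ observations satisfies*
$$\sup_{\mathcal L^*\in\Theta(t;r,r,r)}\mathbb P\Big(\|\hat{\mathcal L}-\mathcal L^*\|_F^2>\frac{\sigma^2K_0}{p^3N}\Big)\to0.$$
*Then one call to it, with polynomial additional time, gives a test of $H_0$ against $H_1$ whose two error probabilities tend to zero.*

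*Proof of Theorem 3.* *Part (I).* Let $\psi_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation given $\mathcal B$ is
$$\sum_{k\ge0}\mu^k\psi_k(\langle\mathcal X,\mathcal B\rangle/\mu)\,\psi_k(y).$$
Let $\mathcal B'$ be an independent spike. The component of the full likelihood ratio in degrees $1,\dots,p$ therefore has squared $L^2(H_0)$ norm
$$\sum_{1\le k\le p/2}\binom{2N+k-1}{k}\mathbb E\langle\mathcal B,\mathcal B'\rangle^k.\tag{12}$$
By Cauchy–Schwarz, it suffices to show that (12) is $O(p^{-2})$.

Odd terms vanish. For even $k$, we have $\mathbb E\langle\mathbf u,\mathbf u'\rangle^k\le(k-1)!!\,d^{-k/2}$ and $((k-1)!!)^2\le k!$. The binomial coefficient is at most $(3N)^k/k!$. So the $k$th term is at most $(3N\mu^2/d)^k\,\mathbb E\langle\mathbf w,\mathbf w'\rangle^k$.

Let $a=m\wedge\sqrt{d'}$. For large $d$ we have $da\ge K_0/(24r)$. The hypergeometric variable $|S\cap S'|$ is dominated in convex order by a binomial variable with parameters $(m,m/d')$ [26, Theorem 4]. Hence
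$$\mathbb E\cosh(a\langle\mathbf w,\mathbf w'\rangle)=\mathbb E\cosh(a/m)^{|S\cap S'|}\le\exp\Big(\frac{m^2}{d'}\big(\cosh(a/m)-1\big)\Big)\le e.$$
Thus $\mathbb E\langle\mathbf w,\mathbf w'\rangle^k\le e(k/a)^k$, and the $k$th term of (12) is at most $e(36/p)^k$. Summing over even $k\ge2$ proves (I).

*Part (II).* Draw independent spikes $\mathcal B_2,\dots,\mathcal B_r$, and add $\langle\sum_{j\ge2}\mathcal B_j,\mathcal X_i\rangle$ to each of the first $N$ responses. Run the estimator on these observations, and put
$$\mathcal Z=\hat{\mathcal L}-\sum_{j\ge2}\mathcal B_j,\qquad T=\frac1{\sqrt N}\sum_{i>N}y_i\frac{\langle\mathcal X_i,\mathcal Z\rangle}{\|\mathcal Z\|_F},$$
with $T=0$ if $\mathcal Z=0$. Reject $H_0$ when $T>\sqrt p/8$. Given $\mathcal Z$ and the spikes, $T$ has variance at most $2$ under either hypothesis. Under $H_0$ it has mean zero, so the probability of a false rejection tends to zero.

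Under $H_1$, call the hidden spike $\mathcal B_1$. The estimator sees model (2) with truth $\mathcal L=\sum_{j=1}^r\mathcal B_j$, which has Tucker rank at most $(r,r,r)$. The number of spikes active at a given frequency is binomial with mean at most $t/6$. So $\operatorname{rank}_{\rm tb}\mathcal L\le t$, except with probability $d(e/6)^t=o(1)$.

Let $\Delta=\hat{\mathcal L}-\mathcal L$. The Gram matrix of the spikes is $\mu^2$ times an entrywise product of three correlation matrices. By the Schur product theorem, its norm is at most $\mu^2\|[\mathbf u_1,\dots,\mathbf u_r]\|^2$. A $d\times r$ sign matrix has norm at most $C\sqrt d$ with probability $1-o(1)$ [13, Theorem 4.4.5]. Hence, on an event $E$ of probability $1-o(1)$ that is symmetric in the spikes,
$$\|\Delta\|_F^2\le r\mu^2/p,\qquad\sum_j\langle\Delta,\mathcal B_j\rangle^2\le Cr\mu^4/p.$$
By exchangeability, $\mathbb E[\mathbf 1_E\langle\Delta,\mathcal B_1\rangle^2]\le C\mu^4/p$.

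Since $\mathcal Z=\mathcal B_1+\Delta$, with probability $1-o(1)$ we have $\langle\mathcal Z,\mathcal B_1\rangle\ge\mu^2/2$ and $\|\mathcal Z\|_F\le2\mu\sqrt r$. The conditional mean of $T$ is then at least
$$\frac{\mu\sqrt N}{4\sqrt r}=\frac{\sqrt{K_0}}{4rp}\ge\frac{\sqrt p}4.$$
Chebyshev's inequality completes the proof. ∎

Take $p=\lceil\log^2d\rceil$. An efficient estimator with error $\sigma^2K_0/(p^3N)$ would then solve a testing problem on which all polynomials of degree $\log^2d$ fail. The condition $K_0\ge p^3r^2$ loses nothing, because otherwise Theorem 1(II) already excludes such an estimator.

## 7 CONCLUSION AND DISCUSSIONS

### 7.1 Conclusion

Tensors of low tubal rank and low Tucker rank have statistical complexity of order $D$, which can be polynomially smaller than the complexity of either model. Algorithm 1 obtains a polynomial gain over both models in polynomial time, without knowing the ranks. Up to a constant and a geometrically small optimization error, its guarantee is never weaker than the T2NN bound of [1].

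### 7.2 Limitations and Possible Extensions

- *Convexity.* The improvement comes from a different estimator, which is randomized and nonconvex. We claim no better bound for T2NN itself.
- *Computational optimality.* Theorem 3 is evidence of hardness and is not an unconditional lower bound on running time. General forms of the low-degree conjecture have counterexamples [27]. The theorem covers noisy cubical problems with equal Tucker ranks and $t\ge2\log d$. For unbalanced shapes or ranks, the term $\sqrt{hB}$ may be improvable.
- *Other designs.* Lemma 4 uses the rotation invariance of the Gaussian design. Whether a similar gain is possible for tensor completion is left open.
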